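# A sufficient descent conjugate gradient training algorithm can drive the margin of a logistic neuron to zero

Claude

*Autonomous unpublished manuscript*

**Keywords:** Artificial neural networks; Descent conjugate gradient algorithm; Strong Wolfe conditions; Maximum margin; Generalization

**Abstract.** The modified Hestenes–Stiefel⁺ method of Livieris and Pintelas was reported to generalize better than the classical conjugate gradient training methods. We prove that it admits no margin guarantee, even for a single logistic neuron. Consider any linearly separable training set in general position, in dimension at least two, and any Wolfe constants with $\sigma_1<1/2$. Choose almost any initial classifier, with error below $1/8$ for the squared error and without restriction for the cross-entropy. If the inputs are scaled by a sufficiently small factor, then there are strong Wolfe steps along which the error tends to zero linearly while the margin tends to zero exponentially. The exponential order cannot be improved. In contrast, steepest descent and a safeguarded version of the method converge to the maximum margin direction for every choice of strong Wolfe steps.

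## 1. Introduction

A neural network is trained by minimizing an error function, but it is judged on patterns that it has not seen. When the error can be made arbitrarily small in many different ways, the training algorithm decides which classifier is obtained. The simplest instance is a single logistic neuron with a linearly separable training set.

Let $x_1,\dots,x_P\in\mathbb R^n$ be patterns with labels $c_i=\pm1$, presented to the neuron at the scale $\varepsilon>0$. The error function is

$$E(w)=\sum_{i=1}^P\ell(z_i^Tw),\qquad z_i=c_i(\varepsilon x_i,1),\quad w\in\mathbb R^{n+1}.\tag{1.1}$$

The squared error with targets $0$ and $1$ corresponds to $\ell(t)=\frac12(1+e^t)^{-2}$, and the cross-entropy to $\ell(t)=\log(1+e^{-t})$. The *margin* of a separating classifier is the distance from its decision hyperplane to the nearest pattern. The *maximum margin direction* is the unit vector $\hat w$ that maximizes $\min_i z_i^Tw$.

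Conjugate gradient methods generate the weights by

$$w_{k+1}=w_k+\eta_kd_k,\qquad d_0=-g_0,\qquad d_k=-\tau_kg_k+\beta_kd_{k-1},\tag{1.2}$$

where $g_k=\nabla E(w_k)$ and, classically, $\tau_k=1$. The earlier work relevant to us falls into two classes.

The first class concerns stationarity. Gilbert and Nocedal [3] established the convergence of the truncated Hestenes–Stiefel formula (HS⁺) under Wolfe and sufficient descent conditions. Powell [10] and Dai et al. [2] constructed functions on which Polak–Ribière-type methods fail when the truncation or the bounded level set is given up. Zhang et al. [17] and Cheng [1] chose $\tau_k$ so that sufficient descent always holds. Livieris and Pintelas [8] combined this choice with HS⁺ and a variant of the secant equation of Wei et al. [16]. For the resulting algorithm, MHS⁺-CG, they showed that $\liminf\|g_k\|=0$ when the level set is bounded. They also reported better generalization than for the classical methods [8, Section 4.6].

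The second class concerns the classifier selected on separable data. Gradient descent converges to the maximum margin direction, as shown by Soudry et al. [12]. This remains true with learning rates normalized by the error [7] and with constant momentum [15]. Line searches have been analyzed in this setting for boosting [13] and for the decrease of the error under gradient descent [14]. The bias can be lost through coordinatewise updates, as in AdaBoost [11], AdaGrad [5] and Adam [4], or through losses with polynomial tails [6]. None of these causes is present in MHS⁺-CG applied to (1.1). It is a monotone, rotation invariant method, and both losses have exponential tails.

In this paper, we show that MHS⁺-CG can nevertheless lose the entire margin. This happens for every separable training set in general position with $n\ge2$, from almost every initial classifier in the convex region specified in Section 3, provided that $\sigma_1<1/2$ and $\varepsilon$ is small. The gradient tends to zero along our runs. Hence the stationarity conclusion of [8] cannot be strengthened to a guarantee of any fixed fraction of the optimal margin. To our knowledge, no such result was known for a conjugate gradient method.

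The learning rates are selected by the proof among those that the algorithm accepts. We make no claim about a particular line search code or about the experiments of [8].

Section 2 recalls the algorithm, and Section 3 proves the main theorem. Section 4 discusses generalization, the optimality of the rate and a safeguard. Section 5 concludes.

## 2. The modified Hestenes–Stiefel⁺ training algorithm

Write $E_k=E(w_k)$, $s_{k-1}=w_k-w_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. The method of [8] uses

$$\tilde y_{k-1}=y_{k-1}+\rho_{k-1}\frac{\max\{\theta_{k-1},0\}}{s_{k-1}^Tu}\,u,\qquad \theta_{k-1}=2(E_{k-1}-E_k)+(g_k+g_{k-1})^Ts_{k-1}.$$

Here $\rho_{k-1}=1$ if $\|s_{k-1}\|\le1$, and $\rho_{k-1}=0$ otherwise. We allow both choices tested in [8], namely $u=s_{k-1}$ and $u=y_{k-1}$. The parameters in (1.2) are

$$\beta_k=\max\left\{\frac{g_k^T\tilde y_{k-1}}{d_{k-1}^T\tilde y_{k-1}},0\right\},\qquad \tau_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2},\tag{2.1}$$

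so that $g_k^Td_k=-\|g_k\|^2$. The square in $\tau_k$ is missing from [8, (2.6)], but is required by (2.7) and (3.18) of that paper.

**Algorithm 1 (MHS⁺-CG, without stopping tests).**

*Step 1.* Choose $w_0$ and $0<\sigma_1<\sigma_2<1$. Set $k=0$.

*Step 2.* Compute $d_k$ from (1.2) and (2.1).

*Step 3.* Choose any $\eta_k>0$ that satisfies the strong Wolfe conditions

$$E_{k+1}\le E_k+\sigma_1\eta_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma_2|g_k^Td_k|.\tag{2.2}$$

*Step 4.* Increase $k$ and return to Step 2.

**Remark.** We use three consequences of (2.1) and (2.2).

- After a step longer than one, $\beta_k$ is given by the HS⁺ formula, that is, $\tilde y_{k-1}=y_{k-1}$.
- Multiplying $d_{k-1}$ by a positive number, with the step unchanged, does not change $d_k$.
- If $g_k^Ty_{k-1}\le0$ and $g_k^Ts_{k-1}\le0$, then $\beta_k=0$.

## 3. Margin analysis

Throughout this section $\sigma_1<1/2$, and $\sigma\in(\sigma_1,\sigma_2)$ is fixed. We write $A\asymp B$ if $A/B$ lies between two positive constants, and $C$ denotes a positive constant that may change from line to line.

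**Assumption 1.** The function $\ell\in C^3(\mathbb R)$ is positive and decreasing, and $\ell'<0<\ell''$ on some interval $[t_*,\infty)$. There are $A,\kappa>0$ such that $e^{\kappa t}\ell^{(j)}(t)\to A(-\kappa)^j$ as $t\to\infty$, for $0\le j\le3$.

The squared error satisfies this with $t_*=0$ and $\ell(t_*)=1/8$. The cross-entropy satisfies it with any $t_*$. On $[t_*,\infty)$ we have

$$\ell\asymp-\ell'\asymp\ell''\asymp e^{-\kappa t},\qquad \ell'''=O(e^{-\kappa t}).\tag{3.1}$$

**Assumption 2.** Both classes occur, they are linearly separable, and the patterns affinely span $\mathbb R^n$, where $n\ge2$. The differences $x_i-x_j$ with $c_i=1$, $c_j=-1$ are pairwise linearly independent.

Let $\mathcal D$ be the set of these differences. Separability means that the open cone $\mathcal C=\{p:r^Tp>0\text{ for all }r\in\mathcal D\}$ is nonempty.

The weight vector $w=(v/\varepsilon,b)$ represents the classifier $x\mapsto v^Tx+b$. In these coordinates neither $E$ nor the convex set $\Omega=\{E<\ell(t_*)\}$ depends on $\varepsilon$, and $E$ is convex on $\Omega$. With $t_i=z_i^Tw$, the margin is $\Gamma=\min_it_i/\|v\|$.

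**Coordinates.** It is convenient to measure the bias at a fixed point $m\in\mathbb R^n$, to be chosen later. Thus, from now on,

$$w=(v/\varepsilon,\ b-m^Tv),\qquad t_i=X_i^Tv+c_ib,\qquad X_i=c_i(x_i-m).$$

Put $\omega_i=-\ell'(t_i)$, $a=\sum\omega_iX_i$, $\xi=\varepsilon^{-1}\partial_bE$ and $\hat a=a-\varepsilon\xi m$. We describe a search direction by the pair $(p,q)$ for which $d=\varepsilon(p,\,q-\varepsilon m^Tp)$. Direct computation gives

$$g=\varepsilon(-\hat a,\xi),\qquad g^Td=\varepsilon^2(\xi q-a^Tp),\qquad \Delta v=\eta\varepsilon^2p,\qquad\Delta b=\eta\varepsilon q.\tag{3.2}$$

The direction $-g$ has $p=\hat a$ and $q=-\xi+\varepsilon m^T\hat a$.

**The reduced error.** On the projection of $\Omega$ to the $v$-space, define $F(v)=\min_bE(v,b)$, with unique minimizer $b(v)$. The function $F$ does not depend on $m$, and its Hessian is positive definite because the patterns affinely span $\mathbb R^n$. A bar denotes evaluation at $(v,b(v))$.

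Since $\partial_bE=0$ there, the weights $\bar\omega_i$ have the same sum $G\asymp F$ over each class. Hence

$$\bar a=-\nabla F=\frac1G\sum_{c_i=1,\;c_j=-1}\bar\omega_i\bar\omega_j(x_i-x_j).\tag{3.3}$$

Thus $\bar a/G$ lies in the convex hull of $\mathcal D$, and $\|\bar a\|\asymp F$.

Let $\mathcal N$ be the finite union of the hyperplanes through the origin with normals

$$r-r'\quad\text{and}\quad(r'^Tr'')\,r-(r^Tr'')\,r',\qquad r,r',r''\in\mathcal D,\quad r\ne r',\quad r^Tr''>0.$$

These normals are nonzero by Assumption 2. We call $(v,b)\in\Omega$ *generic* if $b\ne b(v)$ and $\bar a(v)\notin\mathcal N$. Since $\nabla F$ is a local diffeomorphism, the generic classifiers form an open subset of full measure in $\Omega$.

**The reduced iteration.** If $\bar a^Tp>0$, let $T(v,p)$ be the point $v'=v+hp$ at which $\bar a(v')^Tp=\sigma\bar a^Tp$. This point exists and depends continuously on $(v,p)$, because $F$ is positive and has a positive definite Hessian.

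Normalize $p$ by $\bar a^Tp=\|\bar a\|^2$. A *reduced step* with control $\zeta\in\mathbb R$ leads to $v'=T(v,p)$ and $p'=\tau\bar a'+\beta p$, where $\bar a'=\bar a(v')$ and

$$\beta=\frac{\max\{\bar a'^T(\bar a'-\bar a)+\zeta\|\bar a\|^2,\,0\}}{(1-\sigma)\|\bar a\|^2},\qquad \tau=1-\beta\sigma\frac{\|\bar a\|^2}{\|\bar a'\|^2}.\tag{3.4}$$

The vector $p'$ is again normalized. A suitable $\zeta$ produces any $\beta>0$. Therefore, up to a positive factor, *$p'$ can be any descent direction of the form $p+\lambda\bar a'$, with $\lambda$ of either sign.*

We shall show that two epochs of Algorithm 1 reproduce a reduced step. The estimates have to be uniform for very long vectors $p$. For this purpose put $\nu_i=F\,X_i^Tp/\bar a^Tp$, and call $(v,p)$ *$L$-regular* if

$$\bar a^Tp>0,\qquad F\le\ell(t_*)-1/L,\qquad\min_i\nu_i\ge-L,\qquad\sum_i\bar\omega_i\nu_i^2\le LF.$$

In the next two lemmas, constants depend only on $L$, $m$, $\ell$, the training set and $\sigma,\sigma_1,\sigma_2$. The terms $o(\cdot)$ are uniform as $\varepsilon\to0$, and $F$ means $F(v)$.

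**Lemma 3.1.** *Suppose that Assumptions 1 and 2 hold and that $(v,p)$ is $L$-regular. Write $v'=T(v,p)=v+\alpha Fp/\bar a^Tp$. Then*

$$\alpha\asymp1,\quad F-F(v')\ge\sigma\alpha F,\quad F(v')\asymp F,\quad b(v')-b(v)=O(1),\quad\bar\omega_i(v')=O(\bar\omega_i).$$

**Proof.** Convexity gives $F-F(v')\ge\sigma\alpha F$, and so $\alpha\le1/\sigma$. We have

$$\bar t_i(v')-\bar t_i=\alpha\nu_i+c_i\big(b(v')-b(v)\big).$$

Each class contains a pattern with $\bar\omega_i\asymp F$. For such a pattern $\nu_i=O(1)$, and $\ell(\bar t_i(v'))\le F$ implies $\bar t_i(v')\ge\bar t_i-O(1)$. Using one pattern from each class, we obtain $b(v')-b(v)=O(1)$.

It follows that these two values $\bar t_i$ change by $O(1)$, and that no $\bar t_i$ decreases by more than $O(1)$. By (3.1), $F(v')\asymp F$ and $\bar\omega_i(v')=O(\bar\omega_i)$.

Finally, if $\alpha$ is small, convexity and Taylor's formula at the fixed bias $b(v)$ give

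$$F-(1+\sigma)\alpha F\le F(2v'-v)\le F-2\alpha F+C\alpha^2F.$$

Hence $\alpha$ is bounded away from zero. □

A *state* of Algorithm 1 consists of an iterate $(v,b)\in\Omega$ and its search direction $(p,q)$. We call the state *prepared* if

$$|\xi|\le\varepsilon^{1/2}F,\qquad \varepsilon^{4/5}\le\delta\le\varepsilon^{3/5},\qquad\text{where }\delta=|q|/F.$$

**Lemma 3.2.** *Suppose that Assumptions 1 and 2 hold. Consider a prepared state with $(v,p)$ $L$-regular, and let $|\zeta|\le L$. Then $\bar a^Tp=(1+o(1))\|\bar a\|^2$. For all small $\varepsilon$, Algorithm 1 can take two steps with the following properties.*

*(i) The first step ends at $v^*=v+hp$ with $0<h=o(1/F)$. The new direction is a positive multiple of a pair $(\tilde p,\tilde q)$ with $\tilde p=p+o(F)$. The pair $(v^*,\tilde p)$ is $2L$-regular, and*

$$F(v^*)=F+o(F),\qquad\bar a(v^*)=\bar a+o(F),\qquad\bar\omega_i(v^*)\le(1+o(1))\bar\omega_i.$$

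*(ii) The second step ends at $v'=T(v^*,\tilde p)$, with $\xi'=-\zeta q$. If $\beta$ and $\tau$ are given by (3.4) for this $v'$, then the new direction satisfies*

$$p'=\tau\bar a'+(\beta+o(1))\,p+o(F),\qquad q'=(\zeta\tau+o(1))\,q.\tag{3.5}$$

**Proof.** The proof has four steps.

*Step I. An expansion.* Put $\iota=\varepsilon/\delta\in[\varepsilon^{2/5},\varepsilon^{1/5}]$ and $H=\sum\ell''(\bar t_i)\asymp F$. Consider a point

$$(v+\alpha Fp/\bar a^Tp,\ b(v)+B),\qquad 0\le\alpha=O(\iota^2),\quad B=O(\iota).$$

There $t_i=\bar t_i+\alpha\nu_i+c_iB$. Since $\nu_i\ge-L$, relation (3.1) gives $\omega_i\le(1+o(1))\bar\omega_i$ and

$$\omega_i=\bar\omega_i-c_i\ell''(\bar t_i)B+O\big(\iota^2\bar\omega_i(1+|\nu_i|)\big).$$

Regularity gives $\sum\bar\omega_i(1+|\nu_i|)^2=O(F)$. Summing over the patterns, we find

$$E=F+o(F),\quad a=\bar a+o(F),\quad a^Tp=(1+o(1))\bar a^Tp,\quad\varepsilon\xi=HB+O(\iota^2F).\tag{3.6}$$

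In particular $\hat a=\bar a+o(F)$. The last relation shows that the optimal bias for the displaced $v$ has $B=O(\iota^2)$. Thus these estimates also apply to the barred quantities at the displaced $v$.

The current iterate has $\alpha=0$ and $B=O(\varepsilon^{3/2})$, because $\partial_b^2E\ge F/C$ on the segment from $b(v)$ to $b$. The identity $g^Td=-\|g\|^2$ reads $a^Tp-\xi q=\|\hat a\|^2+\xi^2$. This proves that $\bar a^Tp=(1+o(1))\|\bar a\|^2$.

*Step II. The first step.* Take

$$\eta=\frac{\chi\|\bar a\|^2}{Hq^2},\qquad0\le\chi\le2,$$

and mark quantities at the resulting point with an asterisk. By (3.2), this point has $\alpha\asymp\chi\iota^2$ and $B=\chi\varepsilon\|\bar a\|^2/(Hq)+O(\varepsilon^{3/2})$. Hence (3.6) yields, uniformly in $\chi$,

$$\xi^*q=(\chi+o(1))\|\bar a\|^2,\qquad g^{*T}d=-\varepsilon^2\|\bar a\|^2(1-\chi+o(1)).\tag{3.7}$$

By integration, the decrease of $E$ is $(1-\chi/2+o(1))\,\eta|g^Td|$. Therefore (2.2) holds whenever

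$$|\chi-1|\le\chi_0:=\tfrac12\min\{\sigma_2,1-2\sigma_1\}.$$

For these $\chi$, the step length is at least $\|\Delta v\|/\varepsilon\ge\iota^2/(C\varepsilon)>1$, so the HS⁺ formula applies. Since $|\xi^*|\asymp F/\delta$, the term $\xi^{*2}$ dominates both $g^{*T}(g^*-g)/\varepsilon^2$ and $\|g^*\|^2/\varepsilon^2$. Consequently,

$$\beta^*=(1+o(1))\frac{\xi^{*2}}{\chi\|\bar a\|^2}=(1+o(1))\frac{\xi^*}{q}\asymp\delta^{-2},\qquad\tau^*=2-\frac1\chi+o(1).$$

Dividing the new direction by $\beta^*$, we obtain

$$\tilde p=p+O(\delta^2F),\qquad\tilde q=\left(\frac1\chi-1+o(1)\right)q.\tag{3.8}$$

Together with Step I, this proves (i) for every such $\chi$.

*Step III. The second step.* Move along $(\tilde p,\tilde q)$ until the first component equals $v'=T(v^*,\tilde p)=v^*+\tilde h\tilde p$. By Lemma 3.1, $\tilde h\asymp1/F$. The bias on arrival is $b^*+\tilde h\tilde q/\varepsilon$.

Let $b'$ be the solution near $b(v')$ of $\partial_bE(v',b')=-\varepsilon\zeta q$. Then $b'=b(v')+o(1)$, and $b'-b^*=O(1)$ by Lemma 3.1.

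All these quantities are continuous in $\chi$. By (3.8), the values of $\tilde h\tilde q/\varepsilon$ at $\chi=1\pm\chi_0$ have opposite signs and magnitude of order $1/\iota\to\infty$. By the intermediate value theorem, some $\chi$ makes the step arrive exactly at $(v',b')$. For this $\chi$ we have

$$\tilde q=O(\varepsilon F),\qquad\chi=1+o(1),\qquad\xi'=-\zeta q.$$

In particular, $\xi^*\tilde q$ and $\xi'\tilde q$ are $o(F^2)$. Lemma 3.1 and regularity also give $a'^T\tilde p=\bar a'^T\tilde p+o(F^2)$. Thus the slopes along $(\tilde p,\tilde q)$ at the two ends of the step are

$$-\varepsilon^2(1+o(1))\|\bar a\|^2\quad\text{and}\quad-\varepsilon^2(\sigma+o(1))\|\bar a\|^2.\tag{3.9}$$

Let $\tilde\alpha\asymp1$ be the number that Lemma 3.1 associates with $(v^*,\tilde p)$. The error decreases by at least $(\sigma\tilde\alpha+o(1))F$, while the decrease predicted by the initial slope is $(\tilde\alpha+o(1))F$. Since $\sigma_1<\sigma<\sigma_2$, both conditions (2.2) hold.

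*Step IV. The new direction.* The second step has length at least $1/(C\varepsilon)$, so the HS⁺ formula applies again. By (3.7), its numerator divided by $\varepsilon^2$ equals

$$\hat a'^T(\hat a'-\hat a^*)+\xi'(\xi'-\xi^*)=\bar a'^T(\bar a'-\bar a)+\zeta\|\bar a\|^2+o(F^2).$$

By (3.9), the coefficient of $(\tilde p,\tilde q)$ in the new direction is therefore $\beta+o(1)$, and that of $-g'$ is $\tau+o(1)$. Both are bounded. Since $\tilde q=O(\varepsilon F)=o(|q|)$, we obtain (3.5). □

Next, we show that the algorithm can reach a prepared state.

**Lemma 3.3.** *Suppose that Assumptions 1 and 2 hold. Let $(v_0,b_0)\in\Omega$ with $b_0\ne b(v_0)$. Let $\varepsilon\to0$ while the initial classifier tends to $(v_0,b_0)$. Then, in a fixed number of steps, Algorithm 1 can reach a prepared state with*

$$v\to v_0,\qquad p\to\bar a(v_0),\qquad\delta/\varepsilon^{7/10}\to1.$$

**Proof.** Put $\phi(b)=E(v_0,b)$. A step along $-g$ with a bounded learning rate changes $v$ by $O(\varepsilon^2)$. In the limit it is a steepest descent step for $\phi$.

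First take the step that multiplies the slope along the search line by $\sigma$. It satisfies (2.2) by convexity. Moreover, $g_k^Ts_{k-1}<0$ and $g_k^Ty_{k-1}\to\sigma(\sigma-1)\phi'^2<0$, where $\phi'$ is taken at the start of the step. Hence $\beta_k=0$, and we may repeat the step.

After a fixed number of repetitions, the limiting bias is close to $b(v_0)$ but different from it. Since $\phi''>0$ and $\sigma_1<1/2$, the exact minimizing step for $\phi$ then satisfies both conditions (2.2) strictly.

Now take the step that ends where $\partial_bE=\varepsilon^{17/10}F\operatorname{sign}\phi'$. It tends to the exact step, so it satisfies (2.2). At its end,

$$g_k^Tg_{k-1}\asymp\varepsilon^{17/10},\qquad\|g_k\|^2=O(\varepsilon^2).$$

Thus $g_k^Ty_{k-1}<0$ and $g_k^Ts_{k-1}<0$, so the new direction is $-g_k$. Since $|\xi|=\varepsilon^{7/10}F$, the assertions follow from (3.2). □

Subsequently, we describe a region in which the weights can be driven almost parallel to a direction of zero margin. Select two patterns of opposite classes and number them so that $c_1=1$ and $c_2=-1$. Take $m=(x_1+x_2)/2$, so that $X_1=X_2=:X$. When $X^Tp>0$, define

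$$\Lambda=\min_{i\ge3}\frac{X_i^Tp}{X^Tp},\qquad R=\frac{\|p\|}{X^Tp},\qquad\pi=\frac1F\sum_{i\ge3}\bar\omega_i.$$

For $K,M\ge2$, let $\mathcal T(K,M)$ be the open set of pairs $(v,p)$ with

$$X^Tp>0,\qquad\Lambda>K,\qquad F<1/M,\qquad\pi R^2<1/M.$$

**Lemma 3.4.** *Suppose that Assumptions 1 and 2 hold. There are $K$ and $M$ such that the following is true for all small $\varepsilon$. From every prepared state with $(v,p)\in\mathcal T(K,M)$, two steps of Algorithm 1 can lead to another such state, with*

$$F'\le\tfrac12(1+\sigma)F,\qquad\Lambda'\ge1.2\,\Lambda.$$

*Both steps satisfy $0\le X^T\Delta v\le C$ and $X_3^T\Delta v\ge0$. The second satisfies $X_3^T\Delta v\ge\Lambda/C$.*

**Proof.** We use $\approx$ for equality up to a relative error that tends to zero as $M\to\infty$ and $\varepsilon\to0$. The constants $C$ do not depend on $K$, $M$ or $\varepsilon$.

Since $R\ge1/\|X\|$, both $\pi$ and $\pi R$ are $O(1/M)$. Assumption 1 then gives

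$$\bar a\approx\kappa FX,\qquad\bar a^Tp\approx\kappa F\,X^Tp,\qquad\nu_1=\nu_2\approx1/\kappa.\tag{3.10}$$

All $\nu_i$ are positive, and $\sum_{i\ge3}\bar\omega_i\nu_i^2=O(\pi R^2F)$. Hence $(v,p)$ is $L$-regular for a fixed $L$, and Lemma 3.2 gives $X^Tp\approx\kappa F\|X\|^2$.

Apply Lemma 3.2 with

$$\zeta=\sigma(1-\sigma)(1+\mu),\qquad\mu=\sqrt{1+\frac{\Theta}{1-\sigma}}>1.22,$$

where $\Theta=2$ if $\delta\le\varepsilon^{7/10}$, and $\Theta=1/2$ otherwise.

We have $X_i^T\tilde p\ge\frac12\Lambda X^T\tilde p$ for $i\ge3$. Lemmas 3.1 and 3.2 therefore give the stated bounds on $\Delta v$. In the second step the optimal bias changes by $O(1)$, so each $\bar t_i$ with $i\ge3$ increases by at least $K/C-C$. Since $F'\asymp F$,

$$\pi'\le Ce^{-K/C}\pi.\tag{3.11}$$

Thus the first two relations in (3.10) also hold for $(v^*,\tilde p)$ and $(v',\tilde p)$. The definition of $T$ yields $F'\approx\sigma F$ and $\bar a'\approx\sigma\bar a$. Substitution in (3.4) and (3.5) gives

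$$\beta\approx\sigma\mu,\qquad\tau\approx1-\mu,\qquad\frac{\delta'}{\delta}\approx\frac{\zeta(\mu-1)}{\sigma}=\Theta.$$

The choice of $\Theta$ keeps $\delta'$ in $[\varepsilon^{4/5},\varepsilon^{3/5}]$. Also $|\xi'|=\zeta\delta F\le\varepsilon^{1/2}F'$, so the new state is prepared.

Finally, (3.5) gives $X^Tp'\approx\sigma X^Tp$ and

$$\frac{p'}{X^Tp'}=\mu'\,\frac{p}{X^Tp}+O(1),\qquad\mu'\approx\mu.$$

Therefore $\Lambda'\ge1.21\Lambda-C$ and $R'\le CR$. Choose $K$ so large that $\Lambda'\ge1.2\Lambda$ and, by (3.11), $\pi'R'^2\le\pi R^2$. Then choose $M$ large and $\varepsilon$ small enough for the preceding approximations. □

The last lemma steers the reduced iteration into this region.

**Lemma 3.5.** *Suppose that Assumptions 1 and 2 hold and that $\bar a(v_0)\notin\mathcal N$. Then patterns 1 and 2 can be selected with the following property. For all $K,M\ge2$, finitely many reduced steps, each with $\zeta\tau\ne0$, lead from $(v_0,\bar a(v_0))$ into $\mathcal T(K,M)$.*

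**Proof.** We first ignore the condition $\zeta\tau\ne0$ and the normalization of $p$. Taking $\lambda=0$ repeatedly, we can follow a ray, with $\bar a^Tp$ multiplied by $\sigma$ at each step.

*Step I. Reaching a separating direction.* Suppose that $p\notin\mathcal C\cup\mathcal N$. Then $(x_i-x_j)^Tp\le0$ for some difference in $\mathcal D$, so $t_i+t_j$ does not increase along the ray. Hence $F$ and $\|\bar a\|$ stay bounded away from zero, and eventually $0<\bar a^Tp\le\|\bar a\|$.

At that point replace $p$ by $p+\lambda\bar a/\|\bar a\|$, with $\lambda\in[1,2]$ chosen so that the result is outside $\mathcal N$. This increases $\|p\|^2$ by at most $8$. By (3.3), it increases the inner product of $p$ with a fixed unit vector of $\mathcal C$ by at least $1/C$.

As in Novikoff's perceptron argument [9], only finitely many such replacements are possible. We arrive at a direction $p\in\mathcal C\setminus\mathcal N$.

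*Step II. Turning towards a facet of $\mathcal C$.* Since $p\notin\mathcal N$, a unique $r_0\in\mathcal D$ minimizes $r^Tp$. For the same reason, the minimum

$$\lambda^*=\min\left\{\frac{r^Tp}{r^Tr_0}:\ r\in\mathcal D,\ r^Tr_0>0\right\}$$

is attained by a unique difference, which we label $x_1-x_2$. The vector $f=p-\lambda^*r_0$ is orthogonal to this difference and has a positive inner product with every other one. Consequently,

$$X^Tf=0,\qquad X_i^Tf>0\quad(i\ge3).$$

For $\lambda$ slightly below $\lambda^*$, the vector $p-\lambda r_0$ thus lies in $\mathcal C$ and has $\Lambda>K$.

Follow the ray in the direction $p$. The iterates tend to infinity, because $\bar a^Tp$ tends to zero but is positive at every point of the ray. By (3.1),

$$\bar\omega_i\bar\omega_j\asymp\exp\big(-\kappa(x_i-x_j)^Tv\big)\qquad(c_i=1,\ c_j=-1),\tag{3.12}$$

so (3.3) gives $\bar a/G\to r_0$. Far enough along the ray, $p-\lambda\bar a/G$ also lies in $\mathcal C$ and has $\Lambda>K$. It is a descent direction, and we switch to it.

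*Step III. Entering $\mathcal T$.* Along the new ray, $F\to0$ while $\Lambda$ and $R$ are constant. Since $\Lambda>1$, the difference $x_1-x_2$ is the unique minimizer of $r^Tp$. Hence (3.12) gives $\pi\to0$, and we enter $\mathcal T(K,M)$.

All steps used have $\beta>0$, and at each step at most two positive values of $\beta$ give $\zeta\tau=0$. Since $\mathcal T(K,M)$ is open, small successive changes of the controls remove these exceptions. □

We now establish the main result.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, that $0<\sigma_1<\sigma_2<1$ and that $\sigma_1<1/2$. Let $\mathcal K\subset\Omega$ be a compact set of generic classifiers. Then there is $\varepsilon_0>0$ with the following property.*

*For every $0<\varepsilon<\varepsilon_0$ and every initial classifier in $\mathcal K$, there is a run of Algorithm 1 along which $E_k$ tends to zero at a linear rate, while*

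$$\Gamma_k=O(1.09^{-k}).$$

*Moreover, two fixed patterns of opposite classes both lie within distance $O(1.09^{-k})$ of the decision hyperplane.*

**Proof.** By compactness, it suffices to let $\varepsilon\to0$ while the initial classifier tends to a generic point $(v_0,b_0)$, and to show that the conclusion eventually holds.

Select patterns 1 and 2 by Lemma 3.5, and take $K,M$ from Lemma 3.4. Fix a finite sequence of reduced steps leading into $\mathcal T(K,M)$, with $\zeta\tau\ne0$ at each step. Start the run as in Lemma 3.3, and apply Lemma 3.2 successively with these controls.

By induction and the continuity of $T$, the pairs $(v,p)$ converge to those of the reduced trajectory. They are therefore $L$-regular for a common $L$. By (3.5), each ratio $\delta/\varepsilon^{7/10}$ has a finite positive limit, and $\xi'=-\zeta q$. Hence all these states are prepared, and for small $\varepsilon$ the last one lies in $\mathcal T(K,M)$.

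From then on, apply Lemma 3.4 indefinitely. The error tends to zero linearly. After $j$ applications, and also at the intermediate iterates,

$$t_1+t_2=2X^Tv=O(j+1),\qquad X_3^Tv\ge1.2^j/C-C.$$

Since $t_1,t_2>t_*$, both $|t_1|/\|v\|$ and $|t_2|/\|v\|$ are $O(j\,1.2^{-j})$. The result follows from $k=2j+O(1)$ and $\sqrt{1.2}>1.09$. □

## 4. Generalization performance

Theorem 3.1 covers the constants $\sigma_1=10^{-4}$ and $\sigma_2=0.5$ used in [8]. For the squared error, it applies to almost every initial classifier with $E_0<1/8$. For the cross-entropy, $t_*$ is arbitrary, so it applies to almost every initial classifier.

### 4.1. A problem with three patterns

Take $x_1=(1,0)$, $x_2=(-1,0)$ and $x_3=(2,1)$, with labels $1,-1,1$. The maximum margin classifier has the vertical axis as its boundary, and its margin is $1$.

Here $\bar a(v_0)$ is a positive combination of $(2,0)$ and $(3,1)$, so the proof of Lemma 3.5 selects $x_1$ and $x_2$. The decision line of the constructed run therefore tends to the horizontal axis.

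Generate a test pattern by choosing a training pattern uniformly and adding noise distributed uniformly on a disk of radius less than $1$. The maximum margin classifier has test error zero. Along the run of Theorem 3.1, the training error tends to zero and the test error tends to $1/3$.

### 4.2. Optimality of the rate and a safeguard

The construction uses $\tau_k<0$ in every second epoch of its final phase. This suggests the following modification of (2.1). For a fixed $\omega\in[0,1)$, use

$$\beta_k^S=\min\left\{\beta_k,\ \omega\frac{E_k}{E_{k-1}}\right\},\qquad\tau_k^S=\max\left\{1,\ 1+\beta_k^S\frac{g_k^Td_{k-1}}{\|g_k\|^2}\right\}.\tag{4.1}$$

This retains $g_k^Td_k\le-\|g_k\|^2$, and $\omega=0$ gives steepest descent. Part (ii) below adapts the comparison with the maximum margin direction used for gradient descent in [7,12]. It shows that the freedom in (2.2) does not by itself cause the loss of margin.

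**Proposition 4.1.** *Suppose that Assumption 1 holds, that both classes occur and are separable, and that $E_0<\ell(t_*)$. Fix any $\varepsilon>0$.*

*(i) If also $E_0<\ell(0)$, every run of Algorithm 1 satisfies $\Gamma_k\ge C^{-k-1}$ for some $C$.*

*(ii) With (4.1) in place of (2.1), every run satisfies $w_k/\|w_k\|=\hat w+O(k^{-1/2})$.*

**Proof.** On $\Omega$ we have $\|g\|\asymp E$ and $\|\nabla^2E\|=O(E)$. Put $e_k=-g_k/E_k$ and $D_k=d_k/E_k$. For either method,

$$D_k=e_k+b_kQ_kD_{k-1},$$

where $b_k$ is the conjugate gradient parameter multiplied by $E_{k-1}/E_k$, and $Q_k$ is the identity or an orthogonal projection. The first condition in (2.2) gives $\eta_kE_k\le C$.

(i) Convexity gives $\theta_{k-1}\le s_{k-1}^Ty_{k-1}$, so $\|\tilde y_{k-1}\|\le2\|y_{k-1}\|$. Also $d_{k-1}^T\tilde y_{k-1}\ge(1-\sigma_2)\|g_{k-1}\|^2$. Hence $b_k\le C$, and $\|D_k\|$ and $\|w_k\|$ grow at most exponentially. Since $\min_it_i\ge\ell^{-1}(E_0)>0$, the assertion follows.

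(ii) Now $b_k\le\omega$, so $D_k$, $\tau_k^S$ and $s_k$ are bounded. The second condition in (2.2) gives

$$(1-\sigma_2)\|g_k\|^2\le d_k^Ty_k\le C\eta_kE_k^3.$$

Hence $\eta_kE_k\ge1/C$, and $E_k$ decreases linearly. Thus $m_k:=\min_iz_i^Tw_k\ge k/C-C$.

Let $\gamma=\min_iz_i^T\hat w$. By duality, $\gamma\hat w$ lies in the convex hull of the $z_i$, so $\gamma\hat w^Tw_k\ge m_k$. Write $w_k^\perp=w_k-(\hat w^Tw_k)\hat w$. For large $k$ we then have $z_i^Tw_k^\perp\le t_i-m_k$, and therefore

$$e_k^Tw_k^\perp\le C\sum_ie^{-\kappa(t_i-m_k)}(t_i-m_k)\le C.$$

Since the steps are bounded, $e_j^Tw_k^\perp\le C(1+k-j)$ for $j\le k$. The vector $D_k$ is a combination of $e_0,\dots,e_k$ with coefficients in $[0,C\omega^{k-j}]$. Consequently $D_k^Tw_k^\perp\le C$, which gives $\|w_{k+1}^\perp\|^2\le\|w_k^\perp\|^2+C$. Together with $\hat w^Tw_k\ge k/C-C$, this proves (ii). □

## 5. Conclusions

For a logistic neuron with small inputs, two epochs of MHS⁺-CG can reproduce one projected conjugate gradient step on the reduced error with an almost arbitrary parameter. Under the hypotheses of Theorem 3.1, this suffices to drive the margin to zero exponentially while the training error converges linearly. Any margin guarantee for the method on general separable data must therefore restrict the line search beyond the strong Wolfe conditions, restrict the input scale, or modify the direction, for example as in (4.1). We leave open whether the same loss occurs with a specific interpolating line search.
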